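# ADAPTIVE CONTROL OF CONSTRAINED MARKOV CHAINS: THE EXACT PRICE OF ASYMPTOTIC STATIONARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Altman and Shwartz showed that a constrained Markov chain with unknown transitions can be controlled optimally in the limit by an *Asymptotically Stationary* (AS) policy, that is, one whose action probabilities converge almost surely. We determine how fast such policies can approach the optimum. States and actions are finite, and every stationary deterministic policy is assumed to give a regular chain. The loss at time $N$ is the expected excess cost plus a fixed linear penalty on the constraint violations, under either the average or the $N$-stage discounted criterion.

We first construct a policy whose loss is $O(N^{-1/2})$, uniformly on compact sets of regular models. AS policies cannot in general match it. On an open set $\Theta$ whose closure consists of regular models, divide the worst-case loss by $(2\log\log N/N)^{1/2}$. The infimum over AS policies of the upper limit of this ratio is exactly $\sup_\Theta\kappa$, where $\kappa(P)^2$ is the value of an explicit convex program over the optimal solutions for the model $P$. The lower bound needs only almost sure convergence of the state-action frequencies.

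Finally, a two-state example shows that the constrained version of Schäl's criterion admits no uniform rate under any policy.

## 1. INTRODUCTION.

Altman and Shwartz [2,3] solve the adaptive constrained control problem by imitating, in the limit, an optimal stationary policy. For average costs they use "Action Time Sharing" (ATS) policies, whose empirical frequencies converge almost surely. For criteria based on discounting they introduce in [2] the smaller class of AS policies. Their theorems give no rates. We ask for the best rate within these two classes, and whether anything is lost by staying within them.

For unrestricted policies, Chen, Jain and Luo [4] obtain cumulative regret $\sqrt N$, up to logarithmic factors, in ergodic constrained chains. See [19] for recent work on the average cost, and [16] for guarantees on the current policy in episodic problems. Bounds with logarithmic factors are too coarse for our question, since the effect we study is of size $\sqrt{\log\log N}$.

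The closest lower bounds concern bandits. Praharaj and Khamaru [14] show that many minimax optimal algorithms have unstable sampling frequencies. Halder et al. [11] show that regret $O(\sqrt N)$ excludes their stability condition. Chen and Lu [5] and Wang, Ye and Zhong [17] quantify the trade-off between regret and the variability of the allocation at a given horizon. These results say that stable frequencies cost an unbounded factor over $\sqrt N$. For almost sure convergence we identify this factor and its constant, in general constrained chains, with a matching policy.

The iterated logarithm is a familiar price of almost sure correctness in statistics; see Farrell [9] and Hannan and Quinn [12]. It enters the control problem as follows.

(i) If a model $P$ has several optimal policies, an AS policy must commit to one of them, say $g$.

(ii) It must then ignore estimation errors of size $(2\log\log N/N)^{1/2}$, because these occur infinitely often.

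(iii) Hence it keeps using $g$ in models at that distance from $P$, where another policy is better.

The limit $g$ determines both the information gathered in (ii) and the loss in (iii). Choosing it is therefore a problem of experimental design. Example 3.4 shows that the basic solutions of the usual Linear Program can be infinitely worse, as limits, than an interior solution.

Section 2 states the results. Section 3 treats the sensitivity of the Linear Program, and Section 4 proves the lower bound by a change of measure in the manner of [9]. Section 5 gives an estimation scheme free of logarithmic factors. Its idea, to probe each policy in inverse proportion to its estimated loss, comes from contextual bandits [1,15]. Section 6 makes the scheme converge by testing against growing compact sets of models, a device of Cover [6] and Dembo and Peres [7]. Schäl's criterion is treated in the Appendix.

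### The model.

The state space $\mathbf X$ has $J$ elements, the action space $\mathbf A$ is finite, and the initial state $x$ is fixed. A *model* $P=\{P_{yay'}\}$ is an array of transition probabilities, with rows $P_{ya}$. The history is $H_t=(X_0,A_0,\dots,X_t,A_t)$. A policy $u$ draws $A_t$ from $u_t(\cdot\mid H_{t-1},X_t)$ and does not depend on $P$. We write $\mathbb P_P$ and $\mathbb E_P$ for the resulting law and expectation. A stationary policy $g(a|y)$ has transition matrix $P^g$. We keep the assumption of [2]:

**A1:** *For every stationary deterministic $g$, the matrix $P^g$ is irreducible and aperiodic.*

Let $\mathcal P$ be the set of models satisfying A1. It is open in the set of all models, and "open" always refers to this relative topology. For $P\in\mathcal P$ let $\pi^g_P$ be the invariant law of $P^g$, and put $z^g_P(y,a):=\pi_P^g(y)g(a|y)$.

Let $f_t$ be the empirical law of the pairs $(X_i,A_i)$, $i<t$. A policy is *AS at $P$*, with limit $g$, if $u_t(a\mid H_{t-1},y)\to g(a|y)$ $\mathbb P_P$ a.s. for all $y,a$. It is *ATS at $P$*, with limit $g$, if $f_t\to z^g_P$ $\mathbb P_P$ a.s. By [2, Lemmas 3.5 and 6.3], this agrees with the definition of ATS given there, and an AS policy is ATS with the same limit.

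We use the following notation. The sum of the absolute values of the entries of an array is $|\cdot|$. The set of probability laws on $\mathbf X\times\mathbf A$ is $\mathbf S$, and $\bar z$ is the state marginal of $z\in\mathbf S$. We say that $g$ *generates* $z$ if $z(y,a)=\bar z(y)g(a|y)$. For an array $h=\{h_{yay'}\}$ put $zh:=\sum_{y,a}z(y,a)h_{ya}\in\mathbb R^{\mathbf X}$, and for a set $B$ of pairs put $|h|_B:=\sum_{(y,a)\in B}|h_{ya}|$. For any model $Q$ define
$$b_Q(z):=zQ-\bar z,\qquad Z(Q):=\{z\in\mathbf S: b_Q(z)=0\}.$$
Every $g$ generates at least one element of $Z(Q)$. If $Q\in\mathcal P$, the only such element is $z^g_Q$.

## 2. PROBLEM FORMULATION

The costs $c(y,a)$, $d^k(y,a)$ and the bounds $V_k$, $1\le k\le K$, are known. The constrained problem COP is to minimize $c\cdot z$ over $z\in Z(P)$ subject to $d^k\cdot z\le V_k$ for all $k$. By [2, Section 5.1], it describes both the average and the normalized asymptotic discounted problems.

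To measure cost and violation on one scale, fix a price $\Lambda>0$ and define
$$\ell(z):=c\cdot z+\Lambda\sum_k(d^k\cdot z-V_k)^+,\qquad \ell^*(P):=\min_{z\in Z(P)}\ell(z).$$
Let $F(P)$ be the polytope of minimizers. Let $B(P)$ be the set of pairs charged by some element of $F(P)$.

If COP is feasible and $\Lambda$ exceeds every component of one of its Lagrange multiplier vectors, then $F(P)$ is the solution set of COP and $\ell^*(P)$ is its value. This holds, for instance, if some policy satisfies all constraints with slack $\zeta>0$ and $\Lambda>(\max c-\min c)/\zeta$. The theorems below hold for every $\Lambda$, and also for $K=0$.

Let $\mu_t$ be the law of $(X_t,A_t)$, and fix $0\le\beta<1$. The *average loss* and the *$N$-stage discounted loss* are
$$R^N_{ea}(P,u):=\ell\Big(\frac1N\sum_{t<N}\mu_t\Big)-\ell^*(P),\tag{2.1a}$$
$$R^N_{ed}(P,u):=\ell\Big((1-\beta)\sum_{t\ge N}\beta^{t-N}\mu_t\Big)-\ell^*(P).\tag{2.1b}$$
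The second measures the convergence of the $N$-stage costs that define the asymptotic discounted criterion of [2]. A statement about $R^N$ applies to each of the two. Put
$$\varepsilon(N):=\sqrt{2\log\log N/N}.$$

We now define the constant. Let $\mathcal D(P)$ be the set of $v\in\mathbb R^{\mathbf X}$ with zero sum such that
$$\ell(z)+v\cdot b_P(z)\ge\ell^*(P)\qquad\text{for all }z\in\mathbf S.\tag{2.2}$$
These are the relative value functions of the optimal Lagrangian costs (Section 3.3). Put
$$\psi_P(z,h):=\max_{v\in\mathcal D(P)}v\cdot zh,\qquad G_P(z,h):=\psi_P(z,h)-\min_{z'\in F(P)}\psi_P(z',h).$$
We shall see that $G_P(z,h)$ is the first-order loss of staying near $z\in F(P)$ when the model is $P+h$. The Fisher information that $z$ collects about $h$ is
$$\|h\|^2_{P,z}:=\sum_{y,a,y'}\frac{z(y,a)\,h_{yay'}^2}{P_{yay'}}.$$
Here and below $0/0=0$, and a positive number divided by $0$ is $\infty$.

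Let $\mathcal H(P)$ be the space of arrays that have zero row sums and vanish wherever $P$ does. For $z\in F(P)$ define
$$\kappa(P,z):=\sup\{G_P(z,h): h\in\mathcal H(P),\ \|h\|_{P,z}\le1\},\qquad \kappa(P):=\inf_{z\in F(P)}\kappa(P,z).\tag{2.3}$$
For $z\notin F(P)$ put $\kappa(P,z):=\infty$.

If the Lagrange multiplier is unique, then $\mathcal D(P)$ has a single element $v$. Let $\sigma_v^2(y,a)$ be the variance of $v$ under $P_{ya}$. Lemma 3.3 shows that in this case
$$\kappa(P,z)^2=\max_{z'\in F(P)}\sum_{y,a}\sigma_v^2(y,a)\,\frac{[z'(y,a)-z(y,a)]^2}{z(y,a)}.\tag{2.4}$$

Our results are as follows.

**Theorem 2.1:** *There is a policy $u$ such that $\sup_{N\ge1}\sup_{P\in\mathcal K}\sqrt N\,R^N(P,u)<\infty$ for every compact $\mathcal K\subset\mathcal P$.*

**Proof:** See Section 5.3. ■

**Theorem 2.2:** *Let $u$ be ATS at one model $P\in\mathcal P$, with limit $g$. Then for every neighborhood $U\subset\mathcal P$ of $P$,*
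$$\limsup_{N\to\infty}\ \sup_{Q\in U}\frac{R^N(Q,u)}{\varepsilon(N)}\ \ge\ \kappa(P,z^g_P).$$

**Proof:** See Section 4. ■

**Theorem 2.3:** *Let $\Theta\subset\mathcal P$ be open ($\Theta=\mathcal P$ is allowed), and let $0<\eta\le1$. There is a policy $u$ with the following properties.*

*(i) At every $P\in\Theta$ it is AS, and its limit generates an element of $F(P)$.*

*(ii) For every compact $\mathcal K$ and open $U$ with $\mathcal K\subset U\subset\mathcal P$ and $U\cap\Theta\ne\emptyset$,*
$$\limsup_{N\to\infty}\ \sup_{P\in\mathcal K}\frac{R^N(P,u)}{\varepsilon(N)}\ \le\ (1+\eta)\Big(\eta+\sup_{Q\in U\cap\Theta}\kappa(Q)\Big).$$

**Proof:** See Sections 6.2 and 6.3. ■

**Theorem 2.4:** *Let $\Theta$ be nonempty and open, with closure contained in $\mathcal P$. Then*
$$\inf_u\ \limsup_{N\to\infty}\ \sup_{P\in\Theta}\frac{R^N(P,u)}{\varepsilon(N)}\ =\ \sup_{P\in\Theta}\kappa(P)\ <\ \infty,$$
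*where the infimum is over the policies that are AS at every $P\in\Theta$. The same holds with ATS in place of AS.*

**Proof:** Apply Theorem 2.2 at each point of $\Theta$. Then apply Theorem 2.3 with $\mathcal K$ the closure of $\Theta$ and $U=\mathcal P$, and let $\eta\to0$. Finiteness follows from Lemma 3.3. ■

These are worst-case statements about expected costs. The lower bound holds along a sequence of times, at models that approach $P$. The policy of Theorem 2.3 serves to establish sharpness, and we make no claim about its computational cost.

## 3. THE LINEAR PROGRAM: SENSITIVITY

### 3.1. Uniform ergodicity.

**Lemma 3.1:** *For each compact $\mathcal K\subset\mathcal P$ there are $C$ and $\alpha<1$ such that, for all $P\in\mathcal K$ and all stationary $g,g'$:*

*(i) $\pi^g_P\ge1/C$, and $|\nu(P^g)^t-\pi_P^g|\le C\alpha^t$ for every initial law $\nu$.*

*(ii) If $g$ generates $z\in\mathbf S$, then $z\le Cz^g_P$ and $|z-z^g_P|\le C|b_P(z)|$.*

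*(iii) $|z^g_P-z^{g'}_P|\le C|g-g'|$.*

**Proof:** The matrix $P^g$ dominates a positive multiple of the matrix of a deterministic policy. It is therefore primitive, and $(P^g)^{J^2}$ is positive. By compactness its entries are bounded below uniformly in $P$ and $g$, which gives (i).

For (ii), note that $z(y,a)\le g(a|y)\le Cz^g_P(y,a)$. Also $\pi^g_P-\bar z=\sum_{t\ge0}b_P(z)(P^g)^t$, and $b_P(z)$ has zero sum, so (i) bounds the series. For (iii), apply (ii) to $z(y,a)=\pi^{g'}_P(y)g(a|y)$. ■

### 3.2. Perturbation of the model.

For $b\in\mathbb R^{\mathbf X}$ with zero sum, let $\omega(b):=\min\{\ell(z):z\in\mathbf S,\ b_P(z)=-b\}$. This is a polyhedral convex function. It is finite on a ball around $0$ whose radius is uniform on compact subsets of $\mathcal P$. Indeed, for small $b$ the vector $\nu=\pi^g_P+\sum_t b(P^g)^t$ is a probability law with $\nu P^g-\nu=-b$.

By (2.2), $\mathcal D(P)$ is the subdifferential of $\omega$ at $0$. Hence it is a nonempty polytope, bounded uniformly on compact subsets of $\mathcal P$, and
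$$\omega(b)=\ell^*(P)+\max_{v\in\mathcal D(P)}v\cdot b\qquad\text{for all small }b.\tag{3.1}$$
If $Q=P+h$, then $b_Q(z)=b_P(z)+zh$. Thus (2.2) gives
$$\ell(z)\ge\ell^*(P)+\psi_P(z,h)-C|b_Q(z)|,\qquad z\in\mathbf S.\tag{3.2}$$

The first-order term in the next lemma is the classical marginal value formula [18]. We need the particular form of the remainder, because the rows outside $B(P)$ will be estimated poorly.

**Lemma 3.2:** *Let $P\in\mathcal P$ and $B=B(P)$. There is an $M$ such that, for every model $Q=P+h$ with $|h|\le1/M$:*

*(i) $\big|\ell^*(Q)-\ell^*(P)-\min_{z\in F(P)}\psi_P(z,h)\big|\le M|h|_B|h|$.*

*(ii) For each $z\in F(P)$ there is a $z'\in Z(Q)$ with*
$$|z'-z|\le M|h|,\qquad \ell(z')-\ell^*(Q)\le G_P(z,h)+M|h|_B|h|.$$

**Proof:** Constants in this proof depend on $P$, and $h$ is small. The conditions $z\in\mathbf S$, $b_P(z)=-b$, $\ell(z)\le w$ form a linear system whose matrix does not depend on $(b,w)$. By Hoffman's theorem [13], whenever the system is solvable, every $z\in\mathbf S$ is within
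$$C\big(|b_P(z)+b|+(\ell(z)-w)^+\big)\tag{3.3}$$
of a solution.

Let $z\in F(P)$, and take $b=zh$ and $w=\omega(b)$. Then $|b|\le|h|_B$. By (3.1) and (3.3), there is a solution $z''$ with $|z''-z|\le C|h|_B$ and $\ell(z'')=\ell^*(P)+\psi_P(z,h)$. Since $b_Q(z'')=(z''-z)h$, Lemma 3.1(ii), applied on a compact neighborhood of $P$, gives a $z'\in Z(Q)$ with $|z'-z''|\le C|h|_B|h|$. Hence
$$\ell(z')\le\ell^*(P)+\psi_P(z,h)+C|h|_B|h|.\tag{3.4}$$
This proves the upper bound on $\ell^*(Q)$ in (i).

For the lower bound take $z^Q\in F(Q)$. Let $z$ be a nearest point of $F(P)$, at distance $r$. Then $|b_P(z^Q)|=|z^Qh|\le|h|_B+r|h|$, and $\ell(z^Q)\le\ell^*(P)+C|h|_B$ by (3.4). Applying (3.3) with $b=0$ and $w=\ell^*(P)$ gives $r\le C(|h|_B+r|h|)$, so that $r\le C|h|_B$. By (3.2),
$$\ell^*(Q)\ge\ell^*(P)+\psi_P(z^Q,h)\ge\ell^*(P)+\psi_P(z,h)-C|h|_B|h|.$$
This proves (i). Claim (ii) follows from (i) and (3.4). ■

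### 3.3. The constant.

By the minimax theorem, (2.2) holds if and only if some $\lambda\in[0,\Lambda]^K$ satisfies
$$c(y,a)+\lambda\cdot(d(y,a)-V)+P_{ya}\cdot v-v(y)\ge\ell^*(P)\qquad\text{for all }y,a.\tag{3.5}$$
Summing against $z\in F(P)$ shows that equality holds on $B(P)$. So $v$ solves the Poisson equation of an optimal policy, and is determined by $\lambda$.

Let $F^\circ(P)$ be the set of elements of $F(P)$ that are positive on all of $B(P)$.

**Lemma 3.3:** *Let $P\in\mathcal P$.*

*(i) $\kappa(P,\cdot)^2$ is convex on $F(P)$.*

*(ii) If $\mathcal D(P)=\{v\}$, then (2.4) holds.*

*(iii) $\kappa(P)=\inf_{z\in F^\circ(P)}\kappa(P,z)\le\sqrt{J|\mathbf A|}\,\max_{v\in\mathcal D(P)}|v|$.*

**Proof:** Let $z=\theta z^1+(1-\theta)z^2$, with $\kappa_i:=\kappa(P,z^i)$ finite. The function $G_P$ is convex in $z$ and positively homogeneous in $h$, and $\|h\|^2_{P,z}$ is linear in $z$. Hence
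$$G_P(z,h)\le\theta\kappa_1\|h\|_{P,z^1}+(1-\theta)\kappa_2\|h\|_{P,z^2}\le\big(\theta\kappa_1^2+(1-\theta)\kappa_2^2\big)^{1/2}\|h\|_{P,z},$$
which is (i).

Next, $G_P(z,h)\le\max_{z',v}v\cdot(z-z')h$, where $z'\in F(P)$ and $v\in\mathcal D(P)$. Equality holds if $\mathcal D(P)$ is a singleton. For $h\in\mathcal H(P)$,
$$|h_{ya}\cdot v|\le\sigma_v(y,a)\Big(\sum_{y'}h_{yay'}^2/P_{yay'}\Big)^{1/2},$$
with equality when the row $h_{ya}$ is proportional to $P_{yay'}(v(y')-P_{ya}\cdot v)$. Applying the Cauchy–Schwarz inequality over $(y,a)$ proves (ii). It also shows that in general $\kappa(P,z)^2$ is at most the maximum over $v\in\mathcal D(P)$ of the right side of (2.4).

For each pair choose a point of $F(P)$ maximizing that coordinate, and let $z^0\in F^\circ(P)$ be the average of these points. Every $z'\in F(P)$ satisfies $z'\le J|\mathbf A|z^0$, so that $\sum(z'-z^0)^2/z^0\le J|\mathbf A|$. This gives the bound in (iii). The equality follows from (i), by mixing any $z$ with a small multiple of $z^0$. ■

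**Example 3.4:** Let $\mathbf X=\mathbf A=\{0,1\}$, $K=1$, $\Lambda>1/2$, and
$$c(y,a)=y,\qquad d(y,a)=a,\qquad V=\tfrac12,\qquad P_{ya1}=\tfrac34-\tfrac a2 .$$
Action 1 is maintenance, which makes the costly state less likely and may be used half of the time. Without the constraint it is uniquely optimal to maintain always.

On $Z(P)$ we have $c\cdot z=3/4-(d\cdot z)/2$, so $F(P)$ is given by $d\cdot z=1/2$. The optimal policies $g_p$, $0\le p\le1$, maintain with probability $p$ in state 0 and $1-p$ in state 1. Equality in (3.5) at all four pairs gives $\lambda=1/2$ and $v(1)-v(0)=1$. Thus $\sigma_v^2\equiv3/16$, and (2.4) yields
$$\kappa(P,z_P^{g_p})=\frac{\sqrt3}{4}\sqrt{\frac{\max(p,1-p)}{\min(p,1-p)}}.$$
The best limit randomizes in both states, and $\kappa(P)=\sqrt3/4$. The two basic optimal solutions, $p=0$ and $p=1$, have infinite constant. In particular, no policy that is ATS at this $P$ achieves the rate of Theorem 2.1 on a neighborhood of $P$.

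## 4. ATS POLICIES: THE LOWER BOUND

We first show that a convergent policy fails, infinitely often, to react to a perturbation of size $\varepsilon(T)$.

**Lemma 4.1:** *Let $P\in\mathcal P$, and assume $f_t\to z$ $\mathbb P_P$ a.s. Let $h\in\mathcal H(P)$ satisfy $\|h\|_{P,z}<1$, and put $Q_T:=P+\varepsilon(T)h$. Then for every $s>0$,*
$$\liminf_{T\to\infty}\ \mathbb P_{Q_T}\Big(\max_{T/2\le t\le T}|f_t-z|>s\Big)=0.$$

**Proof:** For large $T$, $Q_T$ is a model with the same support as $P$. We may decrease $s$. So choose $s$ and $0<\rho'<\rho<1$ such that $\|h\|^2_{P,z'}\le\rho'$ whenever $z'\in\mathbf S$ and $|z'-z|\le2s$.

Suppose that the probability in the statement exceeds some $p>0$ for all large $T$. Define the stopping time
$$\sigma:=\inf\{t\ge T_0:|f_t-z|>s\},$$
where $T_0$ is so large that $\mathbb P_P(\sigma<\infty)\le p/4$. Then $\mathbb P_{Q_T}(\sigma\le T)\ge p$ for large $T$.

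Write $\varepsilon=\varepsilon(T)$. The log-likelihood ratio of $Q_T$ to $P$, given $(H_{t-1},X_t)$, is
$$\mathcal L_t=\sum_{i<t}\log\big(1+\varepsilon\,(h/P)_{X_iA_iX_{i+1}}\big).$$
Expanding the conditional means of its terms under $Q_T$ gives
$$\mathcal L_t=\tfrac12t\varepsilon^2\|h\|^2_{P,f_t}+O(t\varepsilon^3)+M_t,\tag{4.1}$$
where $M_t$ is a $\mathbb P_{Q_T}$ martingale with increments $O(\varepsilon)$.

Put $T':=\lfloor T/(\log\log T)^2\rfloor$. By (4.1), $\mathbb E_{Q_T}\mathcal L_{T'}\to0$. Pinsker's inequality gives $\mathbb P_{Q_T}(\sigma\le T')\le p/4+o(1)$. Hence $\mathbb P_{Q_T}(T'<\sigma\le T)\ge p/2$ for large $T$.

On this event $|f_{\sigma-1}-z|\le s$, so $|f_\sigma-z|\le2s$. The first term of (4.1) at time $\sigma$ is therefore at most $\rho'\log\log T$. The second term tends to zero. By Doob's inequality, $\mathbb E_{Q_T}\max_{t\le T}M_t^2=O(\log\log T)$. Thus the event $\{T'<\sigma\le T,\ \mathcal L_\sigma\le\rho\log\log T\}$ has $\mathbb P_{Q_T}$ probability at least $p/4$. Changing measure at $\sigma$ gives
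$$\mathbb P_P(T'<\sigma\le T)\ge\frac p4(\log T)^{-\rho}\qquad\text{for all large }T.\tag{4.2}$$

Take $T_i=\lceil\exp(i^{1/\rho})\rceil$. Then $\log(T_{i+1}/T_i)$ grows like a positive power of $i$, while $\log(T_i/T_i')=O(\log\log i)$. So the intervals $(T_i',T_i]$ are eventually disjoint. But the lower bounds (4.2) are of order $1/i$ and have infinite sum, a contradiction. ■

**Proof of Theorem 2.2:** Let $z=z^g_P$, and suppose first that $z\in F(P)$. Fix $h$ as in Lemma 4.1 and $0<s<1/2$. By the lemma, applied with $s^2$, there are arbitrarily large $T$ such that
$$|\mathbb E_{Q_T}f_t-z|\le2s^2\qquad\text{for }T/2\le t\le T.$$
We work under $Q_T$ along these $T$. Eventually $Q_T\in U$.

Let $\bar\mu$ be the average of $\mu_t$, either over $[0,T)$ or over $[T_1,T)$, where $T_1:=\lceil(1-s)T\rceil$. In both cases $|\bar\mu-z|\le5s$ for large $T$. The vector $b_{Q_T}(\mu_t)$ is the law of $X_{t+1}$ minus the law of $X_t$. The sum telescopes, so $|b_{Q_T}(\bar\mu)|=O(1/T)$. By (3.2) and Lemma 3.2(i),
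$$\ell(\bar\mu)-\ell^*(Q_T)\ge\varepsilon(T)\big[G_P(z,h)-Cs-o(1)\big],\tag{4.3}$$
where $C$ does not depend on $s$.

For the first average, the left side of (4.3) is $R^T_{ea}(Q_T,u)$. The second average differs by $O(1/T)$ from the average, over $T_1\le N<T$, of the discounted laws in (2.1b). Since $\ell$ is convex and Lipschitz, $R^N_{ed}(Q_T,u)$ obeys the lower bound (4.3) for some such $N$. Moreover $\sqrt{1-s}\,\varepsilon(N)\le\varepsilon(T)\le\varepsilon(N)$. Let $T\to\infty$, then $s\to0$, and take the supremum over $h$. By homogeneity, the strict inequality $\|h\|_{P,z}<1$ does not change this supremum.

If $z\notin F(P)$, take the same averages under $P$. They tend to $z$, and $\ell(z)>\ell^*(P)$. So $R^N(P,u)$ has a positive upper limit, and the bound $\infty$ holds. ■

## 5. ESTIMATION AND CONTROL

This section gives a scheme that follows any sequence of estimated targets, with a true loss close to the estimated one.

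### 5.1. The scheme.

Fix $1<q<2$, an integer $L\ge1$, and a nonincreasing sequence $\theta_n\in(0,1]$. Put
$$t_n:=\lceil q^n\rceil,\qquad t'_n:=\lceil q^{n+1/2}\rceil,\qquad \gamma_n:=t_n^{-1/2}.$$
Choose $n_0>L$ so that $16\le t_n<t_n'<t_{n+1}$ for $n\ge n_0-L$. Let the times $\tau_n$ be independent, with $\tau_n$ uniform on $\{t_n+1,\dots,t'_n\}$. Before time $\tau_{n_0}$ the actions are uniform.

**Algorithm 5.1:** At time $t_n$, for $n\ge n_0$:

(i) Let $\hat P^n$ be the empirical model formed from the transitions $(X_t,A_t,X_{t+1})$ in the *window* $t'_{n-L}\le t<t_n$. Rows without data are uniform. Put $\hat\Delta_n(z):=\ell(z)-\ell^*(\hat P^n)$.

(ii) Choose a *target* $\hat z_n\in Z(\hat P^n)$, as a function of the observations so far.

(iii) For each pair, let $w_n^{ya}$ maximize $z(y,a)$ over $\{z\in Z(\hat P^n):\hat\Delta_n(z)\le\gamma_n\}$. Let $w_n$ be the average of these points, and put $z_n:=(1-\theta_n)\hat z_n+\theta_nw_n$.

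(iv) Let $g'_n$ generate $z_n$. Use the stationary policy $g_n:=(1-\gamma_n)g'_n+\gamma_n/|\mathbf A|$ for $\tau_n\le t<\tau_{n+1}$.

The random switching times spread out the transients caused by changes of policy. They can be absorbed into $u$. For $t_n<t\le t_{n+1}$, mix $g_n$ and $g_{n-1}$, giving $g_n$ the conditional probability of $\{\tau_n\le t\}$ given $H_{t-1}$. This weight does not depend on $P$, since the transition factors cancel in Bayes' rule. The resulting policy induces the same law, and it is AS whenever $g_n$ converges a.s. to a fixed policy.

For the rest of the section, $P$ ranges over a compact $\mathcal K\subset\mathcal P$. Constants $C$ depend only on $\mathcal K,\ell,q,L$, and "large $n$" is uniform in $P$. Put
$$\Delta(g):=\ell(z^g_P)-\ell^*(P),\qquad e_n(z):=\sum_{y,a}z(y,a)\,|\hat P^n_{ya}-P_{ya}|.$$

### 5.2. Estimation errors.

**Lemma 5.2:** *Let $Y_n:=\sum_{y,a}g_{n-1}(a|y)|\hat P^n_{ya}-P_{ya}|^2$. For large $n$,*
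$$\mathbb E_PY_n\le C\gamma_n^2,\qquad \mathbb E_P|\hat P^n-P|^2\le C\gamma_n,\tag{5.1}$$
*and the probability that some row has no data is at most $C\gamma_n$.*

**Proof:** Condition on the switching times. The window splits into blocks $I_i$, $n-L\le i<n$, with $t_n/C\le|I_i|\le t_n$. On $I_i$ the policy is $g_i$, which is known when the block starts.

Fix $(y,a)$, and put $p_i:=g_i(a|y)\ge\gamma_n/|\mathbf A|$. Let $N_i$ count the visits to $(y,a)$ in $I_i$. Let $S_i$ be the sum, over these visits, of the indicator vector of the next state minus $P_{ya}$.

Condition also on the past at the start of $I_i$. By Lemma 3.1(i), visit indicators $j$ steps apart have covariance at most $Cp_i\alpha^j$. Also $S_i$ is a sum of martingale differences. Hence
$$\big|\mathbb EN_i-|I_i|z_P^{g_i}(y,a)\big|\le Cp_i,\qquad \operatorname{Var}N_i\le Ct_np_i,\qquad \mathbb E|S_i|^2\le Ct_np_i.\tag{5.2}$$
By Chebyshev's inequality, for a suitable $C_0$ the event $E_i:=\{N_i<t_np_i/C_0\}$ has conditional probability at most $C/(t_np_i)$. This proves the last claim.

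Let $p:=\max_ip_i$. Either $E_i$ occurs for a maximizing index, or the total count is at least $t_np/C_0$. Thus
$$t_np\,|\hat P^n_{ya}-P_{ya}|^2\le4\sum_it_np_i1[E_i]+LC_0^2\sum_i\frac{|S_i|^2}{t_np_i}.$$
Each term on the right has bounded expectation. Since $p\ge p_{n-1}\ge\gamma_n/|\mathbf A|$, (5.1) follows. ■

The next lemma bounds the estimation error for a policy by a small fraction of its loss, plus a common term. Only second moments are used, which is why no logarithm appears.

**Lemma 5.3:** *There is a $\delta_*>0$, depending only on $\mathcal K$ and $\ell$, with the following property. Let $\delta_n>0$ be nonincreasing and eventually at most $\delta_*$, and define*
$$\xi_n:=\max_g\big[e_n(z_P^g)-\delta_n\Delta(g)\big]\in[0,2].$$
*Then, for large $n$,*
$$\mathbb E_P\xi_n\le C\gamma_n/(\delta_n\theta_n),\tag{5.3}$$
$$e_n(z)\le C\big(\delta_n\hat\Delta_n(z)+\xi_n\big)\qquad\text{for all }z\in Z(\hat P^n),\tag{5.4}$$
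$$\mathbb E_P\Delta(g_n)\le(1+C\delta_n)\,\mathbb E_P\hat\Delta_n(\hat z_n)+C\gamma_n/(\delta_n\theta_n).\tag{5.5}$$

**Proof:** Let $g$ generate $z\in Z(\hat P^n)$. Then $|b_P(z)|\le e_n(z)$, and Lemma 3.1(ii) gives
$$|z-z_P^g|\le Ce_n(z),\qquad e_n(z)\le Ce_n(z^g_P)\le C\big(\delta_n\Delta(g)+\xi_n\big).\tag{5.6}$$
Hence $|\ell(z)-\ell(z_P^g)|\le C_1(\delta_n\Delta(g)+\xi_n)$ for some $C_1\ge2$. Take $\delta_*:=1/(2C_1)$. Applying this bound to an optimal $g$, and then to a minimizer of $\ell$ on $Z(\hat P^n)$, gives $|\ell^*(\hat P^n)-\ell^*(P)|\le C_1\xi_n$. Therefore
$$|\hat\Delta_n(z)-\Delta(g)|\le C_1\delta_n\Delta(g)+2C_1\xi_n.\tag{5.7}$$
Together, (5.6) and (5.7) prove (5.4).

We next show that $g_n$ probes every policy sufficiently. Mix $z$, with weight $\gamma_n/(\gamma_n+\hat\Delta_n(z))$, with a minimizer of $\ell$ on $Z(\hat P^n)$. The mixture is feasible in step (iii), so
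$$z(y,a)\le\big(1+\hat\Delta_n(z)/\gamma_n\big)\,w_n^{ya}(y,a).$$
Also $g_n(a|y)\ge z_n(y,a)/2\ge\theta_nw^{ya}_n(y,a)/C$.

If $|\hat P^n-P|$ is below a suitable constant, then (5.6) gives $\bar z\ge\pi^g_P/2$, that is, $z^g_P\le2z$. By (5.1), this condition fails with probability at most $C\gamma_n$. When it holds, (5.7) yields, for all $g$ simultaneously,
$$\frac{z^g_P(y,a)}{g_n(a|y)}\le C\,\frac{\gamma_n+\Delta(g)+\xi_n}{\theta_n\gamma_n}.$$
By the Cauchy–Schwarz and the arithmetic-geometric mean inequalities,
$$e_{n+1}(z_P^g)\le\Big(Y_{n+1}\sum_{y,a}\frac{z_P^g(y,a)^2}{g_n(a|y)}\Big)^{1/2}\le\delta_{n+1}\big(\gamma_n+\Delta(g)+\xi_n\big)+\frac{CY_{n+1}}{\delta_{n+1}\theta_n\gamma_n}.$$
Subtract $\delta_{n+1}\Delta(g)$ and maximize over $g$. Using $\xi_{n+1}\le2$ on the exceptional event, we obtain
$$\mathbb E_P\xi_{n+1}\le\delta_{n+1}\mathbb E_P\xi_n+C\gamma_{n+1}/(\delta_{n+1}\theta_{n+1}).$$
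Now $\delta_{n+1}\le1/4$ and $\gamma_n\le2\gamma_{n+1}$. So the numbers $x_n:=\delta_n\theta_n\mathbb E_P\xi_n/\gamma_n$ satisfy $x_{n+1}\le x_n/2+C$. This proves (5.3).

Finally, $\hat\Delta_n(z_n)\le\hat\Delta_n(\hat z_n)+\gamma_n$ by convexity, and $\Delta(g_n)\le\Delta(g_n')+C\gamma_n$ by Lemma 3.1(iii). Apply (5.7) to $z_n$ and $g_n'$, and use (5.3), to obtain (5.5). ■

### 5.3. The losses.

Let $t_n<t\le t_{n+1}$ and $p_t:=\mathbb P(\tau_n\le t)$. Condition on the switching times and on the history at the last switch $\tau\le t$. The law of $(X_t,A_t)$ is then within $C\alpha^{t-\tau}$ of the invariant state-action law of the policy in force.

We have $\mathbb E\alpha^{t-\tau}\le C/t$. Indeed, $\tau_n$ is uniform on at least $t/C$ points, and $t-\tau_{n-1}\ge t/C$. Since $(g_{n-1},g_n)$ is independent of $\tau_n$,
$$\big|\mu_t-p_t\,\mathbb E_Pz_P^{g_n}-(1-p_t)\,\mathbb E_Pz_P^{g_{n-1}}\big|\le C/t.\tag{5.8}$$
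By convexity,
$$\ell(\mu_t)-\ell^*(P)\le p_t\,\mathbb E_P\Delta(g_n)+(1-p_t)\,\mathbb E_P\Delta(g_{n-1})+C/t.\tag{5.9}$$

**Proof of Theorem 2.1:** Take $\theta_n=1$, and let the target minimize $\ell$ on $Z(\hat P^n)$. This policy does not depend on $\mathcal K$. With $\delta_n=\delta_*$, (5.5) gives $\mathbb E_P\Delta(g_n)\le C\gamma_n$. By (5.9), $\ell(\mu_t)-\ell^*(P)\le C(t+1)^{-1/2}$. Both bounds follow by convexity of $\ell$. ■

**Remark:** For these policies a small loss cannot hide a large violation. Suppose that COP has a multiplier with components at most $\Lambda_0<\Lambda$. On $Z(P)$, the total violation is then at most $(\ell(z)-\ell^*(P))/(\Lambda-\Lambda_0)$. By (5.8), the laws in (2.1) are within $O(N^{-1}\log N)$ of $Z(P)$.

## 6. ASYMPTOTICALLY STATIONARY POLICIES: THE UPPER BOUND

Fix $\Theta$ and $\eta$ as in Theorem 2.3. We choose the targets in Algorithm 5.1 so that they converge.

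### 6.1. The limits and the targets.

The desired limit is in general a discontinuous function of the model. The next lemma supplies enough regularity.

**Lemma 6.1:** *There are a map $Q\mapsto z_Q^*\in F^\circ(Q)$ on $\mathcal P$, with $\kappa(Q,z_Q^*)\le\kappa(Q)+\eta$, and compact sets $\Theta_2\subset\Theta_3\subset\cdots$ with union $\Theta$, such that $z^*$ is continuous on each $\Theta_m$. Moreover, for every $Q\in\Theta_m$:*

*(a) Lemma 3.2(ii) holds at the base model $Q$, for $z=z_Q^*$, with $M=m$.*

*(b) $z_Q^*\ge1/m$ on $B(Q)$, $\kappa(Q,z^*_Q)\le m$, and $|v|\le m$ for all $v\in\mathcal D(Q)$.*

**Proof:** We use three standard facts [8, Chapters 2, 3 and 6]:

1. Sets defined from polynomial inequalities by Boolean operations and real quantifiers are semialgebraic.
2. A semialgebraic family of nonempty sets has a semialgebraic selection.
3. The domain of a semialgebraic map has a finite semialgebraic partition such that the map is continuous on each piece.

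By the first fact, $\mathcal P$, $F$, $F^\circ$, $\mathcal D$, $G$ and $\kappa$ are semialgebraic. The second fact and Lemma 3.3(iii) give a semialgebraic $z^*$. Partition $\mathcal P$ according to the third fact.

For each $m$, conditions (a) and (b) define a semialgebraic set. These sets increase with $m$ and cover $\mathcal P$. Every semialgebraic set is a finite union of locally closed sets, hence a countable union of compact sets. The open set $\Theta$ is also a countable union of compact sets.

So $\Theta$ is the union of compact sets $E_1,E_2,\dots$, each of which lies in one piece of the partition and satisfies (a) and (b) for some $m$. Let $\Theta_m$ be the union of those $E_i$, $i\le m$, that satisfy them for $m$. A map that is continuous on each of finitely many compact sets is continuous on their union. ■

Choose $0<r_m\le m^{-3}$ such that
$$Q,Q'\in\Theta_m,\quad|Q-Q'|\le2r_m\quad\Longrightarrow\quad|z_Q^*-z_{Q'}^*|\le1/m.\tag{6.1}$$
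Let the integers $m_n\ge2$ be nondecreasing, and tend to infinity so slowly that $r_{m_n}\ge1/n$ and $m_n^{16}\le\log n$ for large $n$. Put $q:=(1+\eta)^{1/4}$, and take $L$ so large that
$$1-q^{1/2-L}>1/q,\qquad\sum_{j>L}q^{-j/2}\le q-1.\tag{6.2}$$
Set $\theta_n:=1/m_n$, $\delta_n:=m_n^{-4}$ and $\varepsilon_n:=\varepsilon(t_n)$. Since $\varepsilon_n\sim\gamma_n\sqrt{2\log n}$, (5.3) and (5.1) give
$$m_n^2\,\mathbb E_P\xi_n\le Cm_n^7\gamma_n=o(\varepsilon_n),\qquad \mathbb P_P\big(|\hat P^n-P|>1/n\big)\le Cn^2\gamma_n.\tag{6.3}$$

Abbreviate $\|h\|_Q:=\|h\|_{Q,z_Q^*}$ and $G_Q(h):=G_Q(z_Q^*,h)$. Both depend only on the rows of $h$ in $B(Q)$. So for $Q\in\Theta_m$ and arrays with zero row sums,
$$G_Q(h)\le\kappa(Q,z_Q^*)\|h\|_Q\ \text{ if }\|h\|_Q<\infty,\qquad|G_Q(h)-G_Q(h')|\le2m|h-h'|_{B(Q)}.\tag{6.4}$$

Call $Q$ *plausible at step* $n\ge n_0$ if
$$Q\in\Theta_{m_n},\qquad|\hat P^n-Q|\le r_{m_n},\qquad\|\hat P^n-Q\|_Q\le q\,\varepsilon_n.$$
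In that case, with $m=m_n$, the Cauchy–Schwarz inequality and (b) give $|\hat P^n-Q|_{B(Q)}\le C\sqrt m\,\varepsilon_n$. So by (a) there is a $z^{n,Q}\in Z(\hat P^n)$ with
$$|z^{n,Q}-z_Q^*|\le m^{-2},\qquad\hat\Delta_n(z^{n,Q})\le G_Q(\hat P^n-Q)+C\varepsilon_n/m.\tag{6.5}$$

**Algorithm 6.2:** Run Algorithm 5.1 with the following targets. Call step $n$ *locked* if one model is plausible at all of the steps $n-L,\dots,n$.

(i) At a locked step, consider the points of $Z(\hat P^n)$ that are within $1/m_n$ of $z_Q^*$ for some $Q$ plausible at step $n$. Let $\hat z_n$ minimize $\ell$ over the closure of this set, which is nonempty by (6.5).

(ii) At any other step, let $\hat z_n$ minimize $\ell$ over $Z(\hat P^n)$.

There are finitely many histories of each length, so these choices raise no measurability question.

### 6.2. Convergence.

**Proof of Theorem 2.3(i):** Fix $P\in\Theta$, and let $g^*$ generate $z^*:=z^*_P$. Constants may now depend on $P$. For large $n$ we have $P\in\Theta_{m_n}$. Let $\Omega_n$ be the event that $P$ is plausible at step $n$.

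*Step 1: $\mathbb P_P(\Omega_n)\to1$.* If every row has data, then $\hat P^n$ vanishes wherever $P$ does. In that case $\|\hat P^n-P\|_P\le Ce_n(z^*)\le C\xi_n$, since $\Delta(g^*)=0$. The claim follows from Lemma 5.2, (6.3) and Markov's inequality.

*Step 2: on $\Omega_{n-L}\cap\dots\cap\Omega_n$ we have $|g_n-g^*|\le C/m_n$.* On this event step $n$ is locked, and every plausible $Q$ is within $2r_{m_n}$ of $P$. By (6.1), $|\hat z_n-z^*|\le2/m_n$, so $|z_n-z^*|\le4/m_n$. The claim follows because the state marginal of $z^*$ is positive.

*Step 3: the probabilities of $\Omega_{n-2L}\cap\dots\cap\Omega_{n-1}\cap\Omega_n^c$ are summable.* Fix $s\in(0,1)$ with $q(1-s)^4>1+s$. Let $W$ be the length of the window at step $n$. By (6.2), $W\ge t_n/q$ for large $n$. Let $N_{ya}$ and $S_{ya}$ be the totals over the window of the counts and sums in the proof of Lemma 5.2.

By (5.2), outside an event of probability $O(\gamma_n)$, each block count is within $t_n^{3/4}$ of $|I_i|z_P^{g_i}(y,a)$. On $\Omega_{n-2L}\cap\dots\cap\Omega_{n-1}$, Step 2 applies to every policy used in the window. Discarding events of summable probability, we may therefore assume that $|\hat P^n-P|\le1/n$ and
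$$(1-s)Wz^*(y,a)\le N_{ya}\le(1+s)Wz^*(y,a)\qquad\text{on }B(P).\tag{6.6}$$
Then $\Omega_n$ can fail only if $\|\hat P^n-P\|_P>q\varepsilon_n$.

The elements of $\mathcal H(P)$ that vanish outside $B(P)$ form a Euclidean space with norm $\|\cdot\|_P$. It contains the array $\tilde h$ with rows $S_{ya}/z^*(y,a)$ on $B(P)$. Since $\hat P^n_{ya}-P_{ya}=S_{ya}/N_{ya}$, failure of $\Omega_n$ implies $\|\tilde h\|_P>(1-s)Wq\varepsilon_n$. This is impossible if the space is $\{0\}$. Otherwise, some $h$ in a fixed, sufficiently fine, finite net of its unit sphere satisfies
$$\sum_{t\text{ in the window}}(h/P)_{X_tA_tX_{t+1}}=\langle h,\tilde h\rangle\ge(1-s)^2Wq\,\varepsilon_n.\tag{6.7}$$
The left side is a martingale with bounded increments. By (6.6), its conditional variances sum to at most $(1+s)W$.

Freedman's inequality [10] concerns a martingale that starts at $0$ and has increments bounded by $b$. It states that the probability of reaching $w$, with conditional variances summing to at most $\sigma^2$, is at most $\exp(-w^2/(2\sigma^2+2bw))$. Since $W\varepsilon_n^2/2\ge(1/q-o(1))\log n$, the probability of (6.6) and (6.7) together is at most
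$$n^{-q(1-s)^4/(1+s)+o(1)}.$$
This is summable, and Step 3 is proved.

Now consider the first $n\ge n_1$ at which $\Omega_n$ fails. Either $n<n_1+2L$, or the event of Step 3 occurs at $n$. By Steps 1 and 3, the probability that such an $n$ exists tends to zero as $n_1\to\infty$. So almost surely $\Omega_n$ holds for all large $n$, and $g_n\to g^*$ by Step 2. ■

### 6.3. The losses.

**Proof of Theorem 2.3(ii):** Put $\kappa':=\eta+\sup_{U\cap\Theta}\kappa$, which we may assume finite. All estimates below are uniform in $P\in\mathcal K$ and hold for large $n$. Write $m=m_n$.

Let $Q$ be plausible at step $n$. By (b), (6.4) and (6.5), we have $z^{n,Q}\ge1/(2m)$ on $B(Q)$ and $\hat\Delta_n(z^{n,Q})\le Cm\varepsilon_n$. So (5.4) gives
$$|\hat P^n-P|_{B(Q)}\le2m\,e_n(z^{n,Q})\le C(m^{-2}\varepsilon_n+m\xi_n).$$
By (6.4),
$$|G_Q(\hat P^n-Q)-G_Q(P-Q)|\le C(\varepsilon_n/m+m^2\xi_n).\tag{6.8}$$
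If $|\hat P^n-P|\le1/n$, then $|Q-P|\le2r_m$. In that case $Q\in U$, and $\kappa(Q,z_Q^*)\le\kappa'$. In any case $\kappa(Q,z_Q^*)\le m$.

With $C$ large, define
$$\rho_n:=C\big(\varepsilon_n/m+m^2\xi_n+m\varepsilon_n1[\,|\hat P^n-P|>1/n\,]\big).$$
By (6.3), $\mathbb E_P\rho_n=o(\varepsilon_n)$. From (6.4), (6.5) and (6.8), every $Q$ plausible at step $n$ satisfies
$$\hat\Delta_n(\hat z_n)\le G_Q(P-Q)+\rho_n,\tag{6.9a}$$
$$G_Q(P-Q)\le q\kappa'\varepsilon_n+\rho_n.\tag{6.9b}$$
At a step that is not locked, $\hat\Delta_n(\hat z_n)=0$, and (6.9a) holds because $G_Q\ge0$. Hence at every large step
$$\hat\Delta_n(\hat z_n)\le q\kappa'\varepsilon_n+2\rho_n,\qquad\mathbb E_P\Delta(g_n)\le\mathbb E_P\hat\Delta_n(\hat z_n)+o(\varepsilon_n),\tag{6.10}$$
where the second bound follows from the first and (5.5).

*The discounted loss.* For $t_n<t\le t_{n+1}$ we have $\varepsilon_n\le\varepsilon_{n-1}\le(q+o(1))\varepsilon(t)$. By (5.9) and (6.10),
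$$\ell(\mu_t)-\ell^*(P)\le(q^2\kappa'+o(1))\,\varepsilon(t).$$
Since $\ell$ is convex and $\varepsilon(t)$ is eventually decreasing, $R^N_{ed}\le(q^2\kappa'+o(1))\varepsilon(N)$.

*The average loss.* Summing the last display over $t$ would lose a factor 2. To avoid this we use the fact that $G_Q(P-Q)$ does not depend on the step.

Let $t_n<N\le t_{n+1}$. Let $T_i$ be the expected number of times $t<N$ at which $g_i$ is in force, so that $\sum_{i\le j}T_i\le t_{j+2}$. The finitely many early steps contribute $O(1)$ to the sums below and are omitted. By (5.9) and (6.10),
$$NR^N_{ea}\le\mathbb E_P\sum_{i\le n}T_i\hat\Delta_i(\hat z_i)+o(N\varepsilon(N)).\tag{6.11}$$

If no step is locked, the sum is zero. Otherwise let $\nu\le n$ be the last locked step, and let $Q$ be plausible at all of $\nu-L,\dots,\nu$. Terms with $i>\nu$ vanish. For $\nu-L\le i\le\nu$, apply (6.9a) at step $i$ and (6.9b) at step $\nu$ to get
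$$\hat\Delta_i(\hat z_i)\le q\kappa'\varepsilon_\nu+\rho_\nu+\rho_i.$$
For smaller $i$ use (6.10). Altogether,
$$\sum_{i\le n}T_i\hat\Delta_i(\hat z_i)\le q\kappa'\Big[t_{\nu+2}\,\varepsilon_\nu+\sum_{i<\nu-L}t_{i+2}\,\varepsilon_i\Big]+3\sum_{i\le n}t_{i+2}\,\rho_i.$$

By (6.2), the bracket is at most $(q^3+o(1))t_\nu\varepsilon_\nu$ as $\nu\to\infty$. Since $t\varepsilon(t)$ increases to infinity, the bracket is at most $(q^3+o(1))N\varepsilon(N)$ for all $\nu\le n$. The last sum has expectation $o(N\varepsilon(N))$, because $t_i\varepsilon_i$ grows geometrically.

So (6.11) gives $R^N_{ea}\le(q^4\kappa'+o(1))\varepsilon(N)$. Since $q^4=1+\eta$, the proof is complete. ■

## 7. APPENDIX

The constrained version of Schäl's criterion in [2] behaves differently. Let $0<\beta<1$, and let $C_{ed}(y,g)$ and $D_{ed}(y,g)$ be the discounted costs from state $y$. Let $g_P$ be an optimal stationary policy for the discounted constrained problem started at $x$. Optimality in the sense of [2, (2.5b)] requires that
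$$\Sigma^N(P,u):=\mathbb E_P\Big[\sum_{t\ge N}\beta^{t-N}c(X_t,A_t)-C_{ed}(X_N,g_P)\Big]\longrightarrow0.$$
We show that in general no policy makes this convergence locally uniform, even when all transitions are positive and the constraint is strictly feasible.

Take the costs of Example 3.4, the initial state $x=0$, and the constraint $D_{ed}\le\beta/2$. Let $P^s$ be the model of that example, except that $P^s_{011}=1/4-s$ and $P^s_{010}=3/4+s$.

**Theorem 7.1:** *For every policy $u$, every $N\ge1$, every $0<s_0<1/4$ and every choice of the optimal policies $g_{P^s}$,*
$$\sup_{0<|s|<s_0}|\Sigma^N(P^s,u)|\ge\beta(1-\beta^2)/32.$$

**Proof:** Let $\Phi(y,g)\in[0,D_{ed}(y,g)]$ be the expected discounted number of uses of action 1 in state 0. Summing the conditional means of $X_{t+1}$ under $P^s$ gives
$$C_{ed}(y,g)=y+\frac{3\beta}{4(1-\beta)}-\frac\beta2D_{ed}(y,g)-\beta s\,\Phi(y,g).\tag{7.1}$$

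Maintaining exactly in state 0 gives $D_{ed}(0,\cdot)\ge1$. Maintaining exactly in state 1 gives $D_{ed}(0,\cdot)\ge3\beta/4$. By randomizing, the budget $\beta/2$ can therefore be spent entirely in either state. By (7.1), every optimal policy spends the whole budget. It maintains only in state 0 if $s>0$, and only in state 1 if $s<0$.

Let $g^+$ and $g^-$ be limit points of $g_{P^s}$ as $s\downarrow0$ and $s\uparrow0$, and evaluate their costs under $P^0$. Both have $D_{ed}(0,g^\pm)=\beta/2$. A change of state takes at least one step, so
$$D_{ed}(1,g^+)\le\beta D_{ed}(0,g^+),\qquad D_{ed}(0,g^-)\le\beta D_{ed}(1,g^-).$$
By (7.1), $C_{ed}(0,g^+)=C_{ed}(0,g^-)$, while $C_{ed}(1,g^+)-C_{ed}(1,g^-)\ge\beta(1-\beta^2)/4$.

For fixed $u$ and $N$, the law of $X_N$ and the expected discounted cost from time $N$ are continuous in $s$. Also $\mathbb P_{P^0}(X_N=1)\ge1/4$. Hence $\Sigma^N(P^s,u)$ has two limit points, as $s\to0$, that differ by at least $\beta(1-\beta^2)/16$. One of them has absolute value at least half of this. ■
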